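\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aRS}{\alpha_{\mathrm{inj}}^{\mathrm{RS}}}

\title{Injectivity of ReLU networks: an elementary first-moment proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Can a union bound show that a random ReLU layer is injective down to the replica-symmetric threshold?
Maillard, Bandeira, Belius, Dokmani\'c and Nakajima proved that $x\mapsto\mathrm{ReLU}(Wx)$, with $W$ an $m\times n$ Gaussian matrix, is injective with high probability if $m/n\to\alpha>\aRS\simeq7.65$. Both of their proofs rest on Gordon's comparison inequality, while the known counting arguments stop at $9.091$.
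We give a short, self-contained counting proof, valid in the larger range $m\ge7.5n$.
A least-squares problem turns any failure of injectivity into one of finitely many events. We take a union bound over these events, after discarding the matrices whose rows add up to an unusually long vector.
The only integrals to compute are one-dimensional.
\end{abstract}

\tableofcontents

\section{Introduction}

How much machinery does it take to prove that a wide random ReLU layer is injective?
Let $W$ be an $m\times n$ matrix with independent rows $W_1,\dots,W_m\sim\mathcal N(0,\mathrm I_n)$, and let $p_{m,n}$ be the probability that the map
\begin{equation}
\varphi_W(x)_\mu=\max\Big(0,\frac{W_\mu\cdot x}{\sqrt n}\Big),\qquad \mu=1,\dots,m,
\end{equation}
is injective on $\R^n$.
The main theorem of Maillard, Bandeira, Belius, Dokmani\'c and Nakajima \cite[Theorem~1.8]{MBBDN} says that $p_{m,n}\to1$ when $m/n\to\alpha>\aRS\simeq7.65$. It disproved a threshold of $8.34$ that had been conjectured from an Euler characteristic computation \cite{Paleka,Clum}. This note proves their theorem from first principles.

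\subsection{Injectivity and random geometry}

\paragraph{Notation --}
We write $[m]=\{1,\dots,m\}$, and $e_1,\dots,e_n$ for the canonical basis of $\R^n$. The standard Gaussian measure on $\R$ is $\mathcal D\xi$, and $H(t)=\int_t^\infty\mathcal D\xi$.
Throughout, $m\ge n$ and we work on the almost sure event that any $n$ rows of $W$ are linearly independent. On this event,
\begin{equation}\label{eq:generic}
\text{every nonzero vector is orthogonal to fewer than $n$ rows of $W$.}
\end{equation}

The first step is to reduce non-injectivity to a finite list of events. Let $\mathcal T$ be the deterministic set of triples $(v,I,S)$ in which $v\in\{\pm e_1,\dots,\pm e_n\}$ and $I,S$ are disjoint subsets of $[m]$, each with fewer than $n$ elements. Given such a triple, decompose
\begin{equation}\label{eq:decomposition}
v=x+\sum_{\mu\in I}c_\mu W_\mu,\qquad\text{with } W_\mu\cdot x=0\text{ for all }\mu\in I.
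\end{equation}
The vector $x$ and the coefficients $c_\mu$ are uniquely determined by $v$ and the rows $(W_\mu)_{\mu\in I}$. Let $A(v,I,S)$ be the event that
\begin{itemize}
\item[$(i)$] $x\ne0$, and $c_\mu>0$ for all $\mu\in I$;
\item[$(ii)$] $\{\mu\in[m]:W_\mu\cdot x>0\}=S$.
\end{itemize}
When this event holds, we call the triple a \emph{witness}.

\begin{proposition}[Existence of a witness]\label{prop:witness}
If $\varphi_W$ is not injective, then $A(v,I,S)$ holds for some $(v,I,S)\in\mathcal T$.
\end{proposition}

\noindent\textbf{Remark --}
The link between injectivity and the number of positive coordinates of $Wx$ is due to Puthawala et al.\ \cite{PKLDH}; see also \cite[Proposition~1.1]{MBBDN}. Only one implication is needed here, and it is reproved in the first lines of Appendix~\ref{app:witness}.

\subsection{Related work}

\paragraph{Counting bounds --}
Puthawala et al.\ \cite{PKLDH} proved injectivity for $\alpha\ge10.5$ by a union bound over subsets of rows. Paleka \cite{Paleka} and Clum \cite{Clum} lowered the constant to $9.091$. These works are the closest to ours in method.

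\paragraph{Gaussian comparison --}
Two proofs of the bound $\aRS$ are given in \cite{MBBDN}. The first applies Gordon's min--max theorem to a smoothed and truncated optimization problem, and then removes the smoothing and the truncation. The second, which is the simplest earlier proof we know, combines Gordon's escape through a mesh theorem \cite{Gordon} with an estimate of a Gaussian width through order statistics.
Stojnic had used Gaussian comparison for the perceptron with errors in \cite{Stojnic13}. His lifted comparisons \cite{Stojnic24} give the value $7.4486$ for injectivity, and values near $6.70$ under further hypotheses, which are discussed in \cite[Section~1.2]{Xie}.

\paragraph{The sharp threshold --}
The replica computation of \cite{MBBDN} predicts a transition near $6.698$. In a recent preprint, Xie \cite{Xie} proves that a sharp threshold exists, characterizes it by a Parisi formula, and certifies by computer that it is below $7$. That result is much stronger than ours. Its proof uses Gaussian interpolation, the Ghirlanda--Guerra identities and ultrametricity.

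\paragraph{Other related work --}
The devices we combine all have precedents. Flipping the signs of rows is the symmetry used by Wendel \cite{Wendel} and Cover \cite{Cover}. Projecting a vector on a polyhedral cone and recording the face it lands on is the construction behind conic intrinsic volumes \cite{ALMT}. Counting only locally optimal solutions is familiar from hyperplane arrangements \cite{Clarkson} and random satisfiability \cite{KKKS}. Conditional first moments have been used for the Ising perceptron \cite{AT,BNSX,Huang}. The last two of these works build on Bolthausen's idea \cite{Bolthausen} of conditioning on a solution of the TAP equations, and our restriction on the sum of the rows can be seen as a crude form of the first step of his iteration. We are not aware of an earlier use of this restriction for injectivity.

\subsection{Main results}

\begin{theorem}[First-moment upper bound for the injectivity threshold]\label{thm:main}
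Let $\chi^2_n$ denote a sum of $n$ squares of independent standard Gaussians. For all $n\ge1$ and $m\ge7.5n$,
\[
1-p_{m,n}\le\Prob[\chi_n^2>1.01\,n]+4n\,e^{-n/100}.
\]
\end{theorem}

The right-hand side tends to $0$ by the law of large numbers.
The replica-symmetric threshold of \cite{MBBDN} is defined, together with a number $t_\star>0$, by the equations
\begin{equation}\label{eq:RS}
\int_0^{t_\star}\xi^2\,\mathcal D\xi=H(t_\star)=\frac1{\aRS}.
\end{equation}
Since $\aRS>7.5$, we recover \cite[Theorem~1.8]{MBBDN} in full.

\begin{corollary}[Replica-symmetric upper bound]\label{cor:RS}
If $n\to\infty$ and $m/n\to\alpha>\aRS$, then $p_{m,n}\to1$.
\end{corollary}

\paragraph{Comparison with the earlier proofs --}
The difficulty of the theorem is to control all directions $x$ at once. In \cite{MBBDN} this is done by Gordon's theorems, and the remaining work is the asymptotic analysis of the auxiliary problem they produce. Here it is done by Proposition~\ref{prop:witness}, which is the optimality condition of a least-squares problem. We need no comparison inequality, concentration of measure, smoothing or order statistics, and not even Cover's counting formula. The only limit theorem used is the law of large numbers for $\chi_n^2$.

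\subsection{Structure of the paper and open problems}

Section~\ref{sec:moment} explains the method and states the one probabilistic estimate it needs. Appendix~\ref{app:proofs} contains all the proofs, and Appendix~\ref{app:numerics} records the arithmetic.

\paragraph{Better constants --}
Other parameters in the same proof give $7.44$ in place of $7.5$ (Appendix~\ref{app:numerics}). We do not know whether restricting a few more statistics of $W$ gives an equally short proof of a bound below $7$.

\section{The truncated first moment}\label{sec:moment}

\subsection{General principle}

This subsection is only motivation. Each event $A(v,I,S)$ has probability at most $2^{-m}$, and the resulting union bound works for $\alpha$ above about $8.8$. To see where it loses, take $\alpha=7.5$ and a triple with $|I|\approx|S|\approx n$. Given that it is a witness, the unit vector $u=x/\|x\|$ has about $n$ positive and $5.5n$ negative inner products with the rows, of mean absolute value $\sqrt{2/\pi}$. So the sum of the rows,
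\begin{equation}
s=\sum_{\mu=1}^mW_\mu\sim\mathcal N(0,m\,\mathrm I_n),
\end{equation}
satisfies $s\cdot u\approx-4.5\sqrt{2/\pi}\,n\approx-3.59\,n$. But a typical matrix has $\|s\|\approx\sqrt{mn}\approx2.74\,n$. The expected number of witnesses is therefore carried by atypical matrices. The single condition $\|s\|^2\le1.01\,mn$ removes these matrices for all triples at once.

\subsection{The weighted probability of a witness}

We impose this condition through a Gaussian weight, which keeps the integrals explicit. Set
\begin{equation}\label{eq:apm}
a_+=\int_0^\infty e^{\xi/2}\,\mathcal D\xi=e^{1/8}\big(1-H(\tfrac12)\big),\qquad
a_-=\int_{-\infty}^0e^{\xi/2}\,\mathcal D\xi=e^{1/8}H(\tfrac12).
\end{equation}

\begin{lemma}[Weighted probability of a witness]\label{lem:weight}
If $m\ge7.5n$, then for every $(v,I,S)\in\mathcal T$,
\[
\E\Big[e^{-\|s\|^2/(8n)}\,\one_{A(v,I,S)}\Big]\le
e^{n/2}\Big(\frac8{21}\Big)^{(n-1)/2}\,2^{-|I|}\,a_+^{|S|}\,a_-^{m-|I|-|S|}.
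\]
\end{lemma}

Most rows lie outside $I\cup S$, and each of them now contributes $a_-\simeq0.35$ instead of $1/2$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:witness}}\label{app:witness}

Suppose that $\varphi_W(y)=\varphi_W(y')$ with $y\ne y'$ and, without loss of generality, $y\neq0$. Let $P=\{\mu:W_\mu\cdot y>0\}$. The rows indexed by $P$ are orthogonal to $y-y'$, so $|P|<n$ by \eqref{eq:generic}.

Pick $v\in\{\pm e_1,\dots,\pm e_n\}$ with $v\cdot y>0$. Choose coefficients $c_\mu\ge0$, for $\mu\notin P$, that minimize the norm of
\[
x=v-\sum_{\mu\notin P}c_\mu W_\mu.
\]
A minimizer exists because a finitely generated cone is closed. We have $x\cdot y\ge v\cdot y>0$, so $x\ne0$.

Let $I=\{\mu\notin P:c_\mu>0\}$ and $S=\{\mu:W_\mu\cdot x>0\}$. The derivative of $\|x\|^2$ in $c_\mu$ is $-2\,W_\mu\cdot x$. By minimality, it is nonnegative for all $\mu\notin P$ and zero for $\mu\in I$. The first fact gives $S\subseteq P$, so $|S|<n$ and $S\cap I=\emptyset$. The second gives \eqref{eq:decomposition}, and also $|I|<n$ by \eqref{eq:generic}. Thus $(v,I,S)\in\mathcal T$ and $A(v,I,S)$ holds. \qed

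\subsection{Proof of Theorem~\ref{thm:main}}

The variable $\|s\|^2/m$ has the law of $\chi^2_n$. When it is at most $1.01\,n$, we have $1\le e^{1.01m/8}\,e^{-\|s\|^2/(8n)}$. So Proposition~\ref{prop:witness} and the union bound give
\begin{equation}\label{eq:union}
1-p_{m,n}\le\Prob[\chi_n^2>1.01\,n]+e^{1.01m/8}\sum_{(v,I,S)\in\mathcal T}\E\Big[e^{-\|s\|^2/(8n)}\,\one_{A(v,I,S)}\Big].
\end{equation}
We bound each expectation by Lemma~\ref{lem:weight}. To sum over $I$ and $S$, multiply each term by $8^{\,n-|I|}\,12^{\,n-|S|}\ge1$ and then drop the restrictions on $|I|$ and $|S|$. By the multinomial theorem,
\[
\sum_{\substack{I\cap S=\emptyset\\|I|,|S|<n}}2^{-|I|}\,a_+^{|S|}\,a_-^{m-|I|-|S|}
\le96^n\,b^m,\qquad\text{where } b=\frac1{16}+\frac{a_+}{12}+a_-.
\]
There are $2n$ choices of $v$. Since $b<e^{-0.739}$ and $96\sqrt{8e/21}<e^{4.582}$ (Appendix~\ref{app:numerics}), the last term of \eqref{eq:union} is at most
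\[
2n\sqrt{21/8}\;\Big(96\sqrt{8e/21}\Big)^n\Big(e^{1.01/8}\,b\Big)^m
\le4n\,e^{4.582\,n-0.6127\,m}\le4n\,e^{-n/100},
\]
where the final step uses $m\ge7.5n$. \qed

\subsection{Proof of Lemma~\ref{lem:weight}}

Condition $(i)$ depends only on the rows indexed by $I$. In \eqref{eq:decomposition}, replacing one such row $W_\mu$ by $-W_\mu$ changes the sign of $c_\mu$ and leaves $x$ and the other coefficients unchanged. It also preserves the law of $W$. The $2^{|I|}$ strict sign patterns of $(c_\mu)_{\mu\in I}$ are therefore equally likely, and
\begin{equation}\label{eq:signs}
\Prob[(i)\text{ holds}]\le2^{-|I|}.
\end{equation}

Now fix the rows indexed by $I$, assume that $(i)$ holds, and write $\E'$ for the expectation over the other rows. The unit vector $u=x/\|x\|$ is then fixed. The variables $z_\mu=W_\mu\cdot u$, for $\mu\notin I$, are independent standard Gaussians, and they are independent of the projections of the rows on $u^\perp$. The rows indexed by $I$ lie in $u^\perp$, so
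\[
\|s\|^2=Z^2+\|s^\perp\|^2,\qquad Z=\sum_{\mu\notin I}z_\mu,
\]
where $s^\perp$ is a Gaussian vector in $u^\perp$ with mean $\sum_{\mu\in I}W_\mu$ and covariance $(m-|I|)\,\mathrm I_{n-1}$, independent of $(z_\mu)$. Condition $(ii)$ says that $z_\mu>0$ for $\mu\in S$ and $z_\mu\le0$ for $\mu\notin I\cup S$, so it does not involve $s^\perp$. We can thus treat $s^\perp$ and $Z$ separately.

For all real $h$ and $\sigma$,
\[
\int e^{-(h+\sigma\xi)^2/2}\,\mathcal D\xi=\frac{e^{-h^2/(2+2\sigma^2)}}{\sqrt{1+\sigma^2}}\le\frac1{\sqrt{1+\sigma^2}}.
\]
Apply this to the $n-1$ coordinates of $s^\perp/\sqrt{4n}$ in an orthonormal basis of $u^\perp$. They are independent, with variance $\sigma^2=(m-|I|)/(4n)\ge13/8$, so
\begin{equation}\label{eq:perp}
\E'\big[e^{-\|s^\perp\|^2/(8n)}\big]\le(8/21)^{(n-1)/2}.
\end{equation}

Finally, $(Z+2n)^2\ge0$ gives $e^{-Z^2/(8n)}\le e^{n/2}\prod_{\mu\notin I}e^{z_\mu/2}$. By independence and \eqref{eq:apm},
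\begin{equation}\label{eq:parallel}
\E'\big[e^{-Z^2/(8n)}\,\one\{(ii)\text{ holds}\}\big]\le e^{n/2}\,a_+^{|S|}\,a_-^{m-|I|-|S|}.
\end{equation}
The lemma is the product of \eqref{eq:signs}, \eqref{eq:perp} and \eqref{eq:parallel}. \qed

\subsection{Proof of Corollary~\ref{cor:RS}}

By Theorem~\ref{thm:main} and the law of large numbers, it suffices to confirm that $\aRS>7.5$. The function $t\mapsto\int_0^t\xi^2\,\mathcal D\xi$ increases and $H$ decreases. Hence, at any $t>0$, the larger of the two is at least their common value $1/\aRS$ in \eqref{eq:RS}. At $t=9/8$ they equal $0.131\ldots$ and $0.130\ldots$, so $1/\aRS<0.132<1/7.5$. \qed

\section{Numerical details}\label{app:numerics}

\paragraph{The two constants in the proof of Theorem~\ref{thm:main} --}
The alternating Taylor series gives
\[
\int_0^{1/2}e^{-\xi^2/2}\,\mathrm d\xi\ge\frac12-\frac1{48}+\frac1{1280}-\frac1{43008}>0.4799.
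\]
As $1/\sqrt{2\pi}>0.3989$, it follows that $H(\frac12)<0.3086$. Together with $e^{1/8}<1.1332$, this yields
\[
b=\frac1{16}+e^{1/8}\,\frac{1+11H(\frac12)}{12}<0.0625+0.4150=0.4775,
\]
and $\log0.4775<-0.739$. For the second constant,
\[
\log96+\tfrac12-\tfrac12\log\tfrac{21}8<4.5644+0.5-0.4825<4.582.
\]

\paragraph{Other parameters --}
This paragraph is not used above. Let $\lambda,\tau>0$ and $\kappa,\rho\in(0,1]$. One can run the same proof with the weight $e^{-\tau\|s\|^2/(2n)}$, the inequality $-\tau Z^2/(2n)\le\lambda Z+n\lambda^2/(2\tau)$, the multiplier $\kappa^{|I|-n}\rho^{|S|-n}$, and $1+\varepsilon$ in place of $1.01$ for a small $\varepsilon>0$. It shows that $p_{m,n}\to1$ whenever $m/n\to\alpha>1$ and
\[
\alpha\log\Big(\frac\kappa2+e^{\lambda^2/2}\big[\rho H(-\lambda)+H(\lambda)\big]\Big)-\log(\kappa\rho)
+\frac{\lambda^2}{2\tau}+\frac{\alpha\tau}2-\frac12\log\big(1+(\alpha-1)\tau\big)<0.
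\]
Theorem~\ref{thm:main} corresponds to $(\lambda,\tau,\kappa,\rho)=(\frac12,\frac14,\frac18,\frac1{12})$. For $(\lambda,\tau,\kappa,\rho)=(0.62,\,0.275,\,0.12,\,\frac1{15})$, the left-hand side is decreasing in $\alpha$ and is approximately $-0.008$ at $\alpha=7.44$.

\end{document}
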